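\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,a4wide,hyperref}
\usepackage{times}

\newcommand{\F}{\mathcal{F}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\Log}{\mathrm{Log}}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}

\title{Notes on modal logics with the same unknown truths and false beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan showed that, over neighborhood models, the operators of unknown truth and false belief are together as expressive as $\Box$. We ask how far this passes from formulas to logics. Consider the classical modal logics whose unknown-truth fragment is determined by frames with at most $m$ states, and whose false-belief fragment is determined by frames with at most $n$ states. If $1/m+1/n>1$, there are finitely many of them, all tabular. If $1/m+1/n=1$, the finitely axiomatizable ones are decidable, and the monotone ones are all finitely axiomatizable and in coNP. If $1/m+1/n<1$, a single pair of fragments is shared by continuum many monotone logics, including finitely axiomatizable logics of every recursively enumerable degree. We also show that, among the eight systems built from the axioms M, C and N, only ${\bf K}$ has no proper extension with the same two fragments. Each of the other seven, and also ${\bf K4}$, has continuum many, some of them finitely axiomatizable and undecidable.
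\end{abstract}

\noindent Keywords: unknown truths, false beliefs, neighborhood semantics, monotone modal logic, tabularity, undecidability, word problems

\section{Introduction}

This paper asks how much of a modal logic is fixed by what it says about unknown truths and what it says about false beliefs. An unknown truth is expressed by $\bullet\phi=\phi\land\neg\Box\phi$, and a false belief by $W\phi=\neg\phi\land\Box\phi$. These are the two ways in which an agent's attitude to $\phi$ can differ from the facts.

The logic of $\bullet$ goes back to Marcos~\cite{Marcos}, and that of $W$ to Steinsvold~\cite{Steinsvold}. Gilbert and Venturi~\cite{GV17} gave both a neighborhood semantics. Fan~\cite{Fan20} (see also~\cite{Fan22}) axiomatized them separately over a range of neighborhood classes. He also proved that the two languages are incomparable, while their combination recovers $\Box$:
\begin{equation}\label{eq.box}
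\Box\phi\lra W\phi\vee(\phi\land\neg\bullet\phi).
\end{equation}
One might hope to strengthen this to a statement about logics. A modal logic $L$ has a fragment $L^\bullet$, consisting of its theorems in $\bullet$ alone, and similarly a fragment $L^W$. Do they determine $L$? If not, is a finitely axiomatizable $L$ at least decidable when both fragments are very simple?

Earlier work on such questions concerns one fragment in relational semantics. There $L^\bullet$ carries the same information as the preimage of $L$ under the boxdot translation (cf.~\cite{GV16}), and Je\v{r}\'abek~\cite{Jerabek} described the normal logics for which this preimage is ${\bf T}$, ${\bf S4}$ or ${\bf S5}$, among others. Shapirovsky~\cite{Shapirovsky} proved a positive transfer result: the logic of a class of relational frames is locally tabular whenever the logic of their reflexive closures is. For tabularity, we will see that transfer holds for all regular logics.

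For monotone logics transfer fails, even if \emph{both} fragments are tabular, and we find the exact point at which it does. Say that $L$ has \emph{type} $(m,n)$ if $L^\bullet$ is determined by frames with at most $m$ states and $L^W$ by frames with at most $n$ states. Our main theorem gives the following picture.
\[
\begin{array}{|c|c|c|}
\hline
&\text{Monotone logics of type }(m,n)&\text{Finitely axiomatizable ones}\\
\hline
1/m+1/n>1&\text{finitely many}&\text{tabular}\\
1/m+1/n=1&\aleph_0&\text{in coNP}\\
1/m+1/n<1&2^{\aleph_0}&\text{every r.e.\ degree occurs}\\
\hline
\end{array}
\]
The last row is realized with one fixed pair of fragments. So there is an undecidable, finitely axiomatizable monotone logic whose laws of unknown truth can be checked on three states, and whose laws of false belief can be checked on two. Neither number can be lowered, even without monotonicity.

The nearest analogues come from combinations of normal logics. Fusion preserves decidability~\cite{KW91}, but extensions of a fusion of simple logics can encode word problems~\cite{Kracht,KW97}, and we borrow that encoding. Two-element frames also mark a boundary in Spaan's classification of the complexity of fusions~\cite{Spaan}. In a monotone logic, however, $\bullet$ and $W$ are not independent: a neighborhood $X$ that misses $s$ forces the neighborhood $X\cup\{s\}$. Our construction gets around this by alternating between states at which $W$ is trivial and states at which $\bullet$ is trivial. Neither operator alone can see beyond one step, but together they can follow arbitrarily long paths.

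Sec.~\ref{sec.syntax} fixes the setting and states the main theorem. Its three cases are proved in Secs.~\ref{sec.canonical}, \ref{sec.22} and~\ref{sec.32}. Sec.~\ref{sec.standard} treats the standard systems, whose fragments are not tabular, and Sec.~\ref{sec.conclusion} lists some open questions.

\section{Syntax and Semantics}\label{sec.syntax}

The language $\La(\Box)$ is built from countably infinitely many variables by $\top,\neg,\land,\Box$, and $\Diamond$ abbreviates $\neg\Box\neg$. We treat $\bullet$ and $W$ as abbreviations. The sublanguages $\La(\bullet)$ and $\La(W)$ are built with $\bullet$ and with $W$, respectively, in place of $\Box$.

\begin{definition}
A \emph{(classical modal) logic} is a subset of $\La(\Box)$ that contains the tautologies and is closed under modus ponens, substitution, and the rule \texttt{RE}: from $\phi\lra\psi$ infer $\Box\phi\lra\Box\psi$. The least logic is ${\bf E}$, and $L\oplus\Delta$ is the least logic containing $L\cup\Delta$. A logic is \emph{finitely axiomatizable} if it is ${\bf E}\oplus\Delta$ for a finite $\Delta$. We use the axioms
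\[
\text{M: }\Box(p\land q)\to\Box p,\qquad \text{C: }\Box p\land\Box q\to\Box(p\land q),\qquad \text{N: }\Box\top.
\]
A logic is \emph{monotone} if it contains M, \emph{regular} if it contains M and C, and \emph{normal} if it contains all three.
\end{definition}

A \emph{frame} is a pair $\F=\lr{S,N}$ with $S\ne\emptyset$ and $N:S\to\mathcal P(\mathcal P(S))$. Under a valuation, $\Box\phi$ is true at $s$ iff the truth set of $\phi$ belongs to $N(s)$. The formulas valid on $\F$ form a logic $\Log(\F)$. The axioms M, C and N correspond to each $N(s)$ being closed under supersets $(m)$, being closed under binary intersections $(c)$, and containing $S$ $(n)$. We identify a relational frame $\lr{S,R}$ with the frame in which $N(s)=\{X\mid R(s)\subseteq X\}$. We write $X(s)=1$ if $s\in X$, and $X(s)=0$ otherwise.

\begin{definition}
The \emph{fragments} of a logic $L$ are $L^\bullet=L\cap\La(\bullet)$ and $L^W=L\cap\La(W)$. A logic or fragment is \emph{determined} by a class of frames if it consists of the formulas of its language that are valid on the class. It is \emph{tabular} if it is determined by finitely many finite frames. For $m,n\geq1$, $L$ has \emph{type} $(m,n)$ if $L^\bullet$ is determined by some class of frames with at most $m$ states, and $L^W$ by some class of frames with at most $n$ states.
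\end{definition}

\begin{theorem}\label{thm.main}
Let $m,n\geq 1$.
\begin{enumerate}
\item If $1/m+1/n>1$, there are finitely many logics of type $(m,n)$, and all are tabular.
\item If $1/m+1/n=1$, every finitely axiomatizable logic of type $(m,n)$ is decidable. Every monotone logic of this type is finitely axiomatizable, has the finite model property and is in coNP. Infinitely many of these monotone logics share one pair of fragments.
\item If $1/m+1/n<1$, there are $2^{\aleph_0}$ monotone logics of type $(m,n)$ with one and the same pair of fragments. Among them are finitely axiomatizable logics of every recursively enumerable Turing degree.
\end{enumerate}
\end{theorem}

We will use two elementary facts, both proved by induction on formulas. The first is Fan's invariance result~\cite[Sec.~4]{Fan20}, which generalizes one in~\cite{GV17}.

\begin{fact}\label{fact.inv}
Truth of $\La(\bullet)$-formulas is unaffected if sets that miss $s$ are added to or removed from $N(s)$, for any number of states $s$. The same holds for $\La(W)$-formulas and sets that contain $s$.
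\end{fact}

A \emph{support} of $s$ is a set $D\ni s$ such that whether $X\in N(s)$ depends only on $X\cap D$. A nonempty set $T$ that is a support of each of its members carries a \emph{generated subframe}, with $N_T(t)=\{X\cap T\mid X\in N(t)\}$.

\begin{fact}\label{fact.local}
Passing to a generated subframe preserves truth at its states. If a support $D(s)$ is chosen for every $s$, then the truth at $s$ of a formula of modal depth $d$ depends only on the part of the model reachable from $s$ in at most $d$ steps along $D$.
\end{fact}

\section{Canonical frames and their applications}\label{sec.canonical}

We do not assume that our logics are complete for frames, so we first prove that logics of type $(m,n)$ are. The inconsistent logic is determined by the empty class and can be ignored.

Let $S^c$ be the set of maximal $L$-consistent sets, and let $|\phi|=\{s\in S^c\mid\phi\in s\}$. Distinct members of $S^c$ are separated by formulas. Hence for each finite $T\subseteq S^c$ and each $X\subseteq S^c$, some $\phi$ \emph{matches $X$ on $T$}, that is, $|\phi|\cap T=X\cap T$. Formulas $\phi,\psi$ \emph{agree on} $R\subseteq S^c$ if $|\phi|\cap R=|\psi|\cap R$. For $O\in\{\bullet,W,\Box\}$, we call $R$ \emph{$O$-closed} if, whenever $\phi,\psi\in\La(\Box)$ agree on $R$, so do $O\phi$ and $O\psi$.

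\begin{lemma}\label{lem.closed}
Let $O\in\{\bullet,W\}$, and let $L^O$ be determined by a class of frames with at most $m$ states. Then every $s\in S^c$ belongs to an $O$-closed set $R^O(s)$ with at most $m$ elements.
\end{lemma}

\begin{proof}
Let $B$ be the Lindenbaum algebra of $L$, regarded as a Boolean algebra with the single extra operation $O$. We identify $S^c$ with its set of ultrafilters. As $L$ is closed under substitution, $B$ lies in the variety generated by the powerset $O$-algebras of the given frames. This variety is congruence distributive and generated by finitely many finite algebras. By J\'onsson's lemma~\cite{Jonsson}, its subdirectly irreducible members are homomorphic images of subalgebras of the generators. So we may assume $B\subseteq\prod_{i\in I}B_i$ with $|B_i|\le 2^m$.

The sets $\{i\mid b_i\neq0\}$, for $b\in s$, have the finite intersection property. Extend them to an ultrafilter $U$ on $I$, and let $h:B\to\prod B_i/U$ be the natural homomorphism. Its image has at most $2^m$ elements, and $h(b)\ne0$ for all $b\in s$. If $h(b)=1$, then $h(\neg b)=0$, so $b\in s$.

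Let $R^O(s)$ be the set of ultrafilters containing $h^{-1}(1)$. It contains $s$ and has at most $m$ elements. Two formulas agree on it iff they have the same image under $h$. Since $h$ preserves $O$, the set is $O$-closed.
\end{proof}

The next lemma adapts the completeness argument for normal logics of bounded alternativity~\cite{Bellissima}.

\begin{lemma}\label{lem.canonical}
Suppose that each $s\in S^c$ belongs to a finite set $D(s)$ such that, whenever $\phi,\psi$ agree on $D(s)$, we have $\Box\phi\in s$ iff $\Box\psi\in s$. Define $\F^c=\lr{S^c,N^c}$ by
\[
N^c(s)=\{X\mid \text{some $\phi$ with $\Box\phi\in s$ matches $X$ on $D(s)$}\}.
\]
Then $D(s)$ is a support of $s$, $|\phi|\in N^c(s)$ iff $\Box\phi\in s$, and $L=\Log(\F^c)$.
\end{lemma}

\begin{proof}
The first two claims are immediate. It follows that, for any substitution $\sigma$, the truth set of $\phi$ under the valuation $p\mapsto|\sigma p|$ is $|\sigma\phi|$. Taking $\sigma$ to be the identity gives $\Log(\F^c)\subseteq L$.

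Conversely, let $\phi\in L$ have depth $d$, let $V$ be any valuation, and let $s\in S^c$. The set $T$ of states reachable from $s$ in at most $d$ steps is finite. Choose $\sigma p$ to match $V(p)$ on $T$. Since $\sigma\phi\in s$, Fact~\ref{fact.local} shows that $\phi$ is true at $s$ under $V$.
\end{proof}

By~(\ref{eq.box}), the lemma applies to every logic of type $(m,n)$, with $D(s)=R^\bullet(s)\cup R^W(s)$. We now obtain the cases in which tabularity transfers.

\begin{proposition}\label{prop.tabular}
A logic $L$ is determined by frames with at most $k$ states in each of the following cases:
\begin{enumerate}
\item $L$ has type $(1,k)$ or $(k,1)$;
\item $L$ is regular and $L^\bullet$ is determined by frames with at most $k$ states.
\end{enumerate}
\end{proposition}

\begin{proof}
We first show that each $s\in S^c$ lies in a $\Box$-closed set $D(s)$ with at most $k$ elements.

For type $(1,k)$, all singletons are $\bullet$-closed, so all sets are. By~(\ref{eq.box}), $R^W(s)$ is then $\Box$-closed. Type $(k,1)$ is symmetric.

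In the regular case take $D(s)=R^\bullet(s)$. Suppose that $\phi,\psi$ agree on this set, and let $\theta=(\phi\lra\psi)$. Then $\theta$ and $\top$ agree on it, and hence so do $\bullet\theta$ and $\bullet\top$. Let $t\in D(s)$ and $\Box\phi\in t$. By M, $\Box\top\in t$, so $\bullet\theta\notin t$. As $\theta\in t$, we get $\Box\theta\in t$. Now C and M give $\Box\psi\in t$. The converse is symmetric.

Form $\F^c$ as in Lemma~\ref{lem.canonical}. Let $t\in D(s)$ and $X\cap D(s)=Y\cap D(s)$. Choosing formulas that match $X$ and $Y$ on $D(s)\cup D(t)$, we see that $X\in N^c(t)$ iff $Y\in N^c(t)$. So the sets $D(s)$ carry generated subframes. They cover $\F^c$, and therefore determine $L$.
\end{proof}

Since $1/m+1/n>1$ iff $\min(m,n)=1$, and there are finitely many frames of each finite size up to isomorphism, Thm.~\ref{thm.main}(1) follows.

\section{Logics of type $(2,2)$}\label{sec.22}

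The equation $1/m+1/n=1$ holds only for $m=n=2$. In this case the frames are close to linear.

\subsection{Decidability}

\begin{definition}
A frame is \emph{thin} if there are maps $f,g:S\to S$ and labels $\alpha_s,\beta_s:\{0,1\}\to\{0,1\}$ such that for all $s$:
\begin{enumerate}
\item if $s\in X$, then $X\in N(s)$ iff $\alpha_s(X(fs))=1$;
\item if $s\notin X$, then $X\in N(s)$ iff $\beta_s(X(gs))=1$;
\item $fs=s$ iff $\alpha_s$ is constant, and $gs=s$ iff $\beta_s$ is constant;
\item $ffs\in\{s,fs\}$ and $ggs\in\{s,gs\}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem.thin}
If $L$ has type $(2,2)$, then $\F^c$ is thin.
\end{lemma}

\begin{proof}
For $\phi\in s$, we have $\Box\phi\in s$ iff $\bullet\phi\notin s$. So for $X\ni s$, whether $X\in N^c(s)$ depends only on $X\cap R^\bullet(s)$. If the answer is constant, put $fs=s$. Otherwise let $fs$ be the other element of $R^\bullet(s)$. This also defines $\alpha_s$.

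Suppose that $fs=t\ne s$ and $ft=u\notin\{s,t\}$. Choose $\phi,\psi\in s\cap t$ such that exactly one of them is in $u$. As $\alpha_t$ is not constant, exactly one of $\bullet\phi,\bullet\psi$ is in $t$. But $R^\bullet(s)=\{s,t\}$ is $\bullet$-closed, a contradiction. The argument for $g$ and $\beta$ is the same, with $W$ and sets that miss $s$.
\end{proof}

\begin{theorem}\label{thm.decidable}
Every finitely axiomatizable logic of type $(2,2)$ is decidable.
\end{theorem}

\begin{proof}
Let $r$ be a state of a thin frame. List $r,fr,gfr,fgfr,\dots$ as $x_0,x_1,x_2,\dots$, stopping before the first repetition, if there is one. Then list $gr,fgr,gfgr,\dots$ as $x_{-1},x_{-2},\dots$, stopping before the first state that already occurs in either list.

Each $x_i$ with $i\neq0$ is obtained from the preceding state of its list (from $r$, if $i=-1$) by one of the two maps. By condition 4, that map fixes $x_i$ or sends it back. The other map sends $x_i$ to the next state of the list or, if the list stops there, to a listed state. Thus the listed states are closed under $f$ and $g$, and carry a generated subframe. This subframe is \emph{linear}, in the following sense: its domain can be identified with an interval of $\mathbb Z$ so that $hx\in\{x-1,x,x+1\}$ for all but at most two pairs $(h,x)$ with $h\in\{f,g\}$.

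Now let $L={\bf E}\oplus\{\theta\}$ have type $(2,2)$. By Lemmas~\ref{lem.canonical} and~\ref{lem.thin}, $\phi\notin L$ iff some linear thin frame validates $\theta$ but not $\phi$.

In a thin frame, the truth value at $x$ of a formula of depth $d$ is an explicit Boolean function of the labels and the values of its variables at the states $wx$, where $w$ ranges over words in $f,g$ of length at most $d$. Quantification over valuations is therefore a finite conjunction over assignments of truth values to pairs $(p,w)$, each conjunct guarded by the condition that the assignment respects the equalities among the $wx$. So validity of a given formula is effectively a first-order property of $f$, $g$ and the labels.

A linear thin frame is specified by finitely many subsets of $\mathbb Z$, for the domain, the labels and the ordinary moves, and finitely many integers, for the exceptional moves. Hence ``$\phi\notin L$'' translates effectively into a monadic second-order sentence about $\lr{\mathbb Z,<}$. That theory is decidable by B\"uchi's theorem~\cite{Buchi}.
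\end{proof}

\subsection{Monotone logics}

In the monotone case we can list the frames. The outcome resembles Segerberg's analysis of normal logics of functional relations~\cite{Segerberg}.

Let a thin frame have $(m)$. Then each label is $0$, $1$ or the identity $\mathrm{id}$. Moreover, $\alpha_s=0$ implies $\beta_s=0$, and $\beta_s=1$ implies $\alpha_s=1$. If $\alpha_s=\beta_s=\mathrm{id}$, then $\{gs\}\in N(s)$, so $\{s,gs\}\in N(s)$, and so $fs=gs$. This leaves six \emph{kinds} of state:
\[
\begin{array}{|c|c|c|c|c|c|c|}
\hline
(\alpha_s,\beta_s)&(0,0)&(1,0)&(1,1)&(\mathrm{id},0)&(1,\mathrm{id})&(\mathrm{id},\mathrm{id})\\
\hline
\text{value of }X\in N(s)&0&X(s)&1&X(s)\land X(s^+)&X(s)\vee X(s^+)&X(s^+)\\
\hline
\end{array}
\]
States of the first three kinds are \emph{final}. The others have a unique \emph{successor} $s^+\ne s$. We call the fourth and fifth kinds $\land$ and $\vee$.

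If $s^{++}$ exists and differs from $s$, then condition 4 excludes both $\alpha_s=\alpha_{s^+}=\mathrm{id}$ and $\beta_s=\beta_{s^+}=\mathrm{id}$. So $s$ and $s^+$ \emph{alternate}: one has kind $\land$ and the other has kind $\vee$. Consequently, the subframe generated by a state $x_0$ consists of distinct states $x_0,x_1=x_0^+,\dots$ and has one of the following shapes.
\begin{itemize}
\item A \emph{ray}: an infinite alternating sequence.
\item A \emph{lasso}: $x_0,\dots,x_\ell$ with $x_\ell^+=x_j$ for some $j\le\ell-2$, alternating at every step.
\item A \emph{path}: $x_0,\dots,x_\ell$ with $\ell\geq2$, where $x_0,\dots,x_{\ell-1}$ alternate, and either $x_\ell$ is final or $x_\ell^+=x_{\ell-1}$.
\item A frame with at most two states.
\end{itemize}
We call frames of these shapes \emph{basic}, and divide them, up to isomorphism, into finitely many \emph{families}. The rays and lassos form one family. The paths form twelve, according to the kinds of $x_{\ell-1}$ and $x_\ell$. Each remaining frame is a family by itself.

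\begin{lemma}\label{lem.family}
If a formula of depth $d$ is valid on a basic frame with at least $d+3$ states, then it is valid on the whole family of that frame.
\end{lemma}

\begin{proof}
In the given frame, $x_0,\dots,x_{d+1}$ are distinct and alternate. Apply Fact~\ref{fact.local} at $x_0$ and $x_1$. It shows that the formula is valid at any state that begins an alternating sequence of $d+1$ distinct states.

This covers both rays. Every lasso is the image of a ray under a map preserving kinds and successors, and pulling a valuation back along such a map preserves truth. So the lassos are covered too.

In a family of paths, the shorter members are generated subframes of the given one. In a longer member, each state either lies in a generated copy of the given one or begins an alternating sequence of $d+1$ distinct states.
\end{proof}

\begin{theorem}\label{thm.monotone}
Every monotone logic of type $(2,2)$ is finitely axiomatizable, has the finite model property and is in coNP. Infinitely many of these logics share one pair of fragments.
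\end{theorem}

\begin{proof}
Let $L$ be such a logic. Its frame $\F^c$ validates M and is thin, so $L$ is determined by the set $\mathbb B(L)$ of basic frames that validate it. Each family has finitely many members of each finite size. By Lemma~\ref{lem.family}, $\mathbb B(L)$ is therefore the union of some whole families and a finite set of finite frames.

Each infinite family has a member with exactly $d+4$ states, and for formulas of depth $d$ this member can replace the family. So a non-theorem of depth $d$ is refuted on one of a fixed number of explicitly given $L$-frames of size $O(d+1)$. This gives the finite model property and the coNP bound.

Sets of the form just described admit no infinite strictly descending chain. Hence there is no infinite strictly ascending chain of monotone logics of type $(2,2)$. By Baker's theorem~\cite{Baker}, a congruence distributive variety of finite signature generated by finitely many finite algebras has a finite equational basis. Applying this to the two varieties of Lemma~\ref{lem.closed}, we get a finite $\Delta\subseteq L$ such that every logic containing $\Delta$ contains $L^\bullet\cup L^W$. All logics between ${\bf EM}\oplus\Delta$ and $L$ are monotone and have the same fragments as $L$, so they have type $(2,2)$. Adding missing theorems of $L$ one at a time must therefore reach $L$ after finitely many steps.

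Finally, consider the alternating cycles with $2k$ states, $k\geq2$. By Fact~\ref{fact.inv}, for $\La(\bullet)$ a cycle is equivalent to the relational frame with $R(s)=\{s,s^+\}$ at $\land$-states and $R(s)=\{s\}$ at $\vee$-states. For $\La(W)$ it is equivalent to the one with $R(s)=\{s\}$ at $\land$-states and $R(s)=\{s^+\}$ at $\vee$-states. The point-generated subframes of these have at most two states and do not depend on $k$. So the logics of the cycles have type $(2,2)$ and the same fragments.

These logics are distinct. Indeed, $H\phi=\Box\phi\vee\Diamond\phi$ holds at $s$ iff $\phi$ holds at $s$ or at $s^+$. Hence $H^{j+1}p\to H^jp$ is valid on the cycle with $2k$ states iff $j\ge 2k-1$.
\end{proof}

Thms.~\ref{thm.decidable} and~\ref{thm.monotone} prove Thm.~\ref{thm.main}(2). Neither finite axiomatizability in the former nor monotonicity in the latter can be dropped, because of the following count.

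\begin{proposition}
There are $2^{\aleph_0}$ logics of type $(2,2)$.
\end{proposition}

\begin{proof}
For $\sigma\in\{0,1\}^{\mathbb N}$, define a frame on $\mathbb N$ by
\[
N(2i)=\{X\mid 2i\in X\text{ and }X(2i+1)=\sigma_i\},\qquad N(2i+1)=\{X\mid 2i+1\in X\text{ or }2i+2\notin X\}.
\]
If we delete from each $N(s)$ all sets that miss $s$, the frame is covered by generated subframes with at most two states. The same holds if we instead delete all sets that contain $s$. So its logic has type $(2,2)$.

The formula $e=\Box\bot$ holds exactly at the odd states, and $\Box\top$ holds at $2i$ iff $\sigma_i=1$. That $\phi$ holds at the next state is expressed by $\Box(e\to\phi)\lra\Box\top$ at even states and by $\neg\Box(\neg e\land\phi)$ at odd states. So for each finite binary word there is a formula, independent of $\sigma$, that is satisfiable in the frame iff the word is a factor of $\sigma$. The sequences $10^{n_1}10^{n_2}\cdots$ with $n_1<n_2<\cdots$ have pairwise distinct sets of factors.
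\end{proof}

\section{Logics of type $(3,2)$}\label{sec.32}

With a third state, an $\land$-state can have two successors. This is enough to encode any finitely generated monoid.

\subsection{Colored graphs}

Fix an alphabet $A=\{a_1,\dots,a_k\}$ with $k\geq1$. The \emph{colors} are $0,\dots,2k$. There is an \emph{arrow} $i\to i-1$ for each $i\geq1$, and an arrow $i\to 2k$ for each odd $i$.

\begin{definition}
A \emph{colored graph} is a set of states, each with a color, together with a state $s^j$ of color $j$ for every state $s$ of color $i$ and every arrow $i\to j$. We call $s^j$ a \emph{successor} of $s$. The \emph{frame} of the graph is given, for $s$ of color $i$, by
\[
N(s)=\begin{cases}
\mathcal P(S)&\text{if }i=0,\\
\{X\mid \{s,s^{i-1},s^{2k}\}\subseteq X\}&\text{if $i$ is odd},\\
\{X\mid s\in X\text{ or }s^{i-1}\in X\}&\text{if $i>0$ is even}.
\end{cases}
\]
\end{definition}

These frames have $(m)$ and $(n)$. Their fragments depend neither on the graph nor on $k$.

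\begin{lemma}\label{lem.fragments}
Let $L$ be the logic of the frame of a colored graph in which all colors occur. Then $L^\bullet$ is determined by the reflexive three-element fork, that is, a root seeing two leaves. And $L^W$ is determined by the two relational frames $\lr{\{x\},\emptyset}$ and $\lr{\{x,y\},\{(x,y),(y,y)\}}$. In particular, $L$ has type $(3,2)$.
\end{lemma}

\begin{proof}
We use Facts~\ref{fact.inv} and~\ref{fact.local}. For $\La(\bullet)$, the frame is equivalent to the relational frame with $R(s)=\{s\}$ at even colors and $R(s)=\{s,s^{i-1},s^{2k}\}$ at odd colors $i$. Its point-generated subframes are the fork and its leaves.

For $\La(W)$, it is equivalent to the relational frame with $R(s)=\emptyset$ at color $0$, $R(s)=\{s\}$ at odd colors, and $R(s)=\{s^{i-1}\}$ at even colors $i>0$. Its point-generated subframes are the two frames in the statement and the reflexive point, which is a generated subframe of the second.
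\end{proof}

The full language, in contrast, can define the colors and the successors. Put $c_0=\Box\bot$ and
\[
c_i=\begin{cases}\Diamond c_{i-1}&i\text{ odd},\\ \Box c_{i-1}\land\neg c_0&i>0\text{ even},\end{cases}
\qquad\qquad
\lr{j}\phi=\begin{cases}\Box(c_j\land\phi)&j\text{ odd},\\ \Diamond(c_j\land\phi)&j\text{ even}.\end{cases}
\]

\begin{lemma}\label{lem.colors}
In the frame of a colored graph, $c_i$ holds exactly at the states of color $i$. If $s$ has color $i$ and $i\to j$, then $\lr{j}\phi$ holds at $s$ iff $\phi$ holds at $s^j$.
\end{lemma}

\begin{proof}
At a state of odd color, $\Box$ is a conjunction and $\Diamond$ a disjunction over the state and its successors. At a state of positive even color it is the other way round. At color $0$, every $\Box\phi$ is true and every $\Diamond\phi$ is false. This gives the claim for $c_0$.

We continue by induction. A state and its successors have pairwise different colors, so a conjunction of $c_{i-1}$ over them is always false. For odd $i$, it follows that $\Diamond c_{i-1}$ holds exactly at the states of odd color with a successor of color $i-1$. Since $i-1<2k$, these are the states of color $i$. For even $i>0$, $\Box c_{i-1}\land\neg c_0$ holds exactly at the states of positive even color with a successor of color $i-1$. Again these are the states of color $i$.

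For the second claim, $i$ and $j$ have different parity. So $\lr{j}\phi$ is the disjunction of $c_j\land\phi$ over $s$ and its successors, and among these only $s^j$ has color $j$.
\end{proof}

Words over $A$ act on the states of color $2k$. Let $s\cdot a_h$ be the state reached from $s$ by passing to successors of colors $2k-1,2k-2,\dots,2h-1$ and then $2k$. Correspondingly, put
\[
\lr{a_h}\phi=\lr{2k-1}\lr{2k-2}\cdots\lr{2h-1}\lr{2k}\phi,
\]
and extend both notations to words by composition. By Lemma~\ref{lem.colors}, $\lr{w}\phi$ holds at a state $s$ of color $2k$ iff $\phi$ holds at $s\cdot w$.

\begin{definition}
Let $P\subseteq A^*\times A^*$, let $\equiv_P$ be the congruence it generates, and let $M_P=A^*/{\equiv_P}$, with unit $e$. Let $A$ act on $Q=\{*\}\cup(\{1,\dots,k\}\times M_P)$ by $*\cdot a_h=(h,e)$ and $(h,[w])\cdot a=(h,[wa])$. The colored graph $G_P$ has the states $(x,i)$ with $x\in Q$ and $0\le i\le 2k$, except $(*,2k)$. The color of $(x,i)$ is $i$, and
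\[
(x,i)^{i-1}=(x,i-1),\qquad (x,2h-1)^{2k}=(x\cdot a_h,2k).
\]
Its frame is $\F_P$. Its \emph{initial states} are $((1,e),2k)$ and the states $(*,i)$.
\end{definition}

Thus $G_P$ consists of $k$ copies of an expanded Cayley graph of $M_P$, together with the states $(*,i)$. The latter are needed for completeness, since a maximal consistent set need not be reachable from one of color $2k$.

\subsection{Axiomatizations}

Let $L_P$ be the least logic containing the following axioms.
\[
\begin{array}{lll}
\texttt{A1}&\text{exactly one of }c_0,\dots,c_{2k}\text{ holds}&\\
\texttt{A2}&c_i\to\lr{j}c_j\land(\lr{j}\neg p\lra\neg\lr{j}p)\land(\lr{j}(p\land q)\lra\lr{j}p\land\lr{j}q)&\text{for each arrow }i\to j\\
\texttt{A3}&c_0\to\Box p&\\
&c_i\to(\Box p\lra p\land\lr{i-1}p\land\lr{2k}p)&\text{for odd }i\\
&c_i\to(\Box p\lra p\vee\lr{i-1}p)&\text{for even }i>0\\
\texttt{A4}&\rho_{u,v}:=c_{2k}\to(\lr{u}p\lra\lr{v}p)&\text{for }(u,v)\in P
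\end{array}
\]

\begin{theorem}\label{thm.complete}
$L_P=\Log(\F_P)$, and every formula outside $L_P$ is refuted at an initial state of $\F_P$. Moreover, for all words $u,v$, we have $\rho_{u,v}\in L_P$ iff $u\equiv_Pv$.
\end{theorem}

\begin{proof}
For soundness, \texttt{A1}--\texttt{A3} are valid by Lemma~\ref{lem.colors}. Since $((h,[w]),2k)\cdot u=((h,[wu]),2k)$, the formula $\rho_{u,v}$ is valid on $\F_P$ iff $u\equiv_Pv$. This covers \texttt{A4}, and will give the last claim once completeness is proved.

\medskip

For completeness, we make the set $S^c$ of maximal $L_P$-consistent sets into a colored graph. By \texttt{A1}, each $s\in S^c$ contains exactly one $c_i$, and we take $i$ as its color. For $i\to j$, put $s^j=\{\phi\mid\lr{j}\phi\in s\}$. By \texttt{RE}, this set is closed under $L_P$-equivalence. By \texttt{A2}, its characteristic function commutes with $\neg$ and $\land$, and it contains $c_j$. So $s^j$ is a maximal consistent set of color $j$.

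By \texttt{A4}, $t\cdot u=t\cdot v$ for all $(u,v)\in P$ and all $t\in S^c$ of color $2k$. The pairs $(u,v)$ with this property form a congruence, so the equation holds whenever $u\equiv_Pv$. Hence for each such $t$ and each $h$, we can map the $h$-th copy in $G_P$ into $S^c$ by
\[
\pi((h,[w]),2k)=t\cdot w,\qquad \pi(x,i-1)=\pi(x,i)^{i-1}.
\]
This map preserves colors and successors. For the successors of color $2k$, this is the definition of the action. We call it the map \emph{based at $t$}.

Now let $s\in S^c$ have color $i$. We define a map $\pi$ that preserves colors and successors, has a successor-closed domain $T\subseteq G_P$, and sends an initial state to $s$. If $i=2k$, use the map on the first copy based at $s$. If $i<2k$, put $\pi(*,i)=s$ and $\pi(*,j-1)=\pi(*,j)^{j-1}$ for $1\le j\le i$. Then, for each $h$ with $2h-1\le i$, use on the $h$-th copy the map based at $\pi(*,2h-1)^{2k}$.

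Let $V(p)=\{y\in T\mid p\in\pi(y)\}$. We show by induction that $\phi$ is true at $y\in T$ iff $\phi\in\pi(y)$. Only the case $\Box\phi$ needs an argument. If $y$ has odd color $j$, then $\Box\phi$ is true at $y$ iff $\phi$ belongs to $\pi(y)$, $\pi(y)^{j-1}$ and $\pi(y)^{2k}$. This holds iff $\phi\land\lr{j-1}\phi\land\lr{2k}\phi\in\pi(y)$, and by \texttt{A3} iff $\Box\phi\in\pi(y)$. The even colors use the other two clauses of \texttt{A3} in the same way.

So every maximal consistent set is satisfied at an initial state.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm.main}(3)]
By Thm.~\ref{thm.complete} and Lemma~\ref{lem.fragments}, the logics $L_P$, over all alphabets, are monotone, have type $(3,2)$ and have the same fragments.

Over the alphabet $\{a,b,c\}$, put $P_J=\{(ab^ja,cb^jc)\mid j\in J\}$ for $J\subseteq\mathbb N$. If $j\notin J$, no relation applies to any factor of $ab^ja$. So $ab^ja\equiv_{P_J}cb^jc$ iff $j\in J$, and the $2^{\aleph_0}$ logics $L_{P_J}$ are distinct.

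Next, $L_P$ has the same Turing degree as $\equiv_P$. One reduction is $(u,v)\mapsto\rho_{u,v}$. For the other, let $\phi$ have depth $d$. With an oracle for $\equiv_P$, we can compute the finite part of $G_P$ within $d$ steps of the initial states. We then test $\phi$ at the initial states under all valuations of its variables on this part. By Thm.~\ref{thm.complete} and Fact~\ref{fact.local}, this decides whether $\phi\in L_P$.

Every recursively enumerable Turing degree is the degree of $\equiv_P$ for some finite $P$ over a finite alphabet~\cite{Boone,Shepherdson}, and then $L_P$ is finitely axiomatizable. This proves the claim for $m\geq3$ and $n\geq2$.

The remaining case, $m=2$ and $n\geq3$, follows by duality. Let $\phi^d$ be the result of replacing each $\Box$ in $\phi$ by $\Diamond$, and put $L^d=\{\phi\mid\phi^d\in L\}$. This is an involution on logics that preserves monotonicity, finite axiomatizability and Turing degree. On frames it corresponds to $N^d(s)=\{X\mid S\setminus X\notin N(s)\}$. In ${\bf E}$, $(\bullet\phi)^d$ is equivalent to $W\neg\phi^d$, and $(W\phi)^d$ to $\bullet\neg\phi^d$. So if a class of frames determines one fragment of $L$, its dual determines the other fragment of $L^d$. The logics $L_P^d$ therefore have type $(2,3)$ and share their fragments.
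\end{proof}

\section{The standard systems}\label{sec.standard}

We turn to the eight extensions of ${\bf E}$ by some of M, C and N, whose fragments are the logics studied in~\cite[Sec.~5]{Fan20}. Each is determined by the frames with the corresponding properties~\cite{Chellas}. The largest is ${\bf K}$, and every proper extension of it proves a new law of false belief. The proof combines Fan's almost definability schema~\cite[Prop.~4]{Fan24} with a two-coloring by a fresh variable, as in~\cite{Jerabek}.

\begin{proposition}\label{prop.K}
If $L\supseteq{\bf K}$ and $L^W={\bf K}^W$, then $L={\bf K}$.
\end{proposition}

\begin{proof}
Let $\phi\in L$ have depth $d$, and let $q$ be a variable not in $\phi$. Put $\boxplus\psi=W(\psi\land q)\vee W(\psi\land\neg q)$ and $\theta_d=\bigwedge_{1\le i\le d}\boxplus^i\top$. Let $\phi'$ be $\phi$ with $\boxplus$ in place of $\Box$.

In a relational model, $\boxplus\top$ holds at $s$ iff every successor of $s$ differs from $s$ on $q$. At such a state, $\boxplus\psi\lra\Box\psi$ holds for all $\psi$. In particular, if $\theta_{j+1}$ holds at $s$, then $\theta_j$ holds at its successors. By induction on depth, $\theta_d\to(\phi\lra\phi')\in{\bf K}$. Hence $\theta_d\to\phi'\in L^W\subseteq{\bf K}$.

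If $\phi\notin{\bf K}$, refute it on an irreflexive intransitive tree, and make $q$ true exactly at the even levels. Then $\boxplus$ coincides with $\Box$ everywhere, so $\theta_d\to\phi'$ is refuted, a contradiction.
\end{proof}

For the other seven systems, and for ${\bf K4}$, even the two fragments together fail to detect a large family of extensions.

\begin{theorem}\label{thm.standard}
Let $\Lambda$ be one of ${\bf E}$, ${\bf EM}$, ${\bf EC}$, ${\bf EMC}$, ${\bf EN}$, ${\bf EMN}$, ${\bf ECN}$ and ${\bf K4}$. Then $\Lambda$ has $2^{\aleph_0}$ extensions with the same two fragments as $\Lambda$. Some of them are finitely axiomatizable and undecidable.
\end{theorem}

\begin{proof}
We first find a variable-free formula $\gamma$ with two properties.
\begin{itemize}
\item[(a)] Every formula of $\La(\bullet)\cup\La(W)$ outside $\Lambda$ is refuted on a $\Lambda$-frame in which $\gamma$ is false everywhere.
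\item[(b)] For every reflexive transitive $\lr{S,R}$, there are a finite set $Z$ of new states, a subset $Z_0\subseteq Z$, and a $\Lambda$-frame on $S\cup Z$ in which $\gamma$ defines $S$ and $N(s)=\{X\mid R(s)\cup Z_0\subseteq X\}$ for $s\in S$.
\end{itemize}
For (a), we modify a refuting frame using Fact~\ref{fact.inv}. For $\La(\bullet)$ we always delete from each $N(s)$ the sets that miss $s$. This preserves $(m)$, $(c)$ and $(n)$, turns a transitive relational frame into its reflexive closure, and makes $\Box\bot$ false everywhere.

\medskip

\emph{The four systems without} N. Let $\gamma=\Box\top\land\neg\Box\Box\top\land\Diamond\Box\bot$. If $\Box\bot$ is false everywhere, the third conjunct contradicts the first. For $\La(W)$, add the whole domain to each $N(s)$. This preserves $(m)$ and $(c)$, and falsifies the second conjunct. For (b), let $Z=Z_0=\{y,z\}$, where every set is a neighborhood of $y$ and none is a neighborhood of $z$.

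\medskip

\emph{The systems} ${\bf EN}$, ${\bf EMN}$, ${\bf ECN}$. Let $\chi=\neg\Box\bot$ and $\gamma=\chi\land\Box\chi\land\neg\Box\Box\chi$. If $\chi$ is true everywhere, then by $(n)$ so is $\Box\Box\chi$, and $\gamma$ is false everywhere. For $\La(W)$ and the first two systems, add to each $N(s)$ all sets containing $s$. This preserves $(m)$ and validates $\Box\chi\to\Box\Box\chi$. For $\La(W)$ and ${\bf ECN}$, delete from each $N(s)$ all sets containing $s$ except the whole domain. This preserves $(c)$ and $(n)$, and now $\chi\land\Box\chi$ can hold at a state only if $\chi$ is true everywhere. For (b), let $Z=\{y,z\}$ and $Z_0=\{y\}$, with $R(y)=\{z\}$ and $R(z)=\emptyset$.

\medskip

\emph{The system} ${\bf K4}$. Let $\delta=\Diamond\Box\bot$ and $\gamma=\Diamond\delta\land\Box(\delta\to\Diamond\delta)$. This is false throughout any reflexive frame. For $\La(W)$, take a finite transitive refuting frame, and replace $R(s)$ by $\{s\}$ at every reflexive $s$. This changes only neighborhoods containing $s$, and preserves transitivity. In the new frame, all states satisfying $\delta$ are irreflexive. A state satisfying $\gamma$ would begin an infinite chain of such states, which is impossible in a finite transitive frame. For (b), let $Z=Z_0=\{z\}$ with $R(z)=\emptyset$.

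\medskip

Now let $\tau$ be the usual relativization to $\gamma$: it fixes variables, commutes with the Boolean connectives, and has $\tau\Box\phi=\Box(\gamma\to\tau\phi)$. For a logic $L\supseteq{\bf S4}$, put
\[
\Lambda_L=\Lambda\oplus\{\gamma\to\tau\phi\mid\phi\in L\}.
\]
The frames in (a) validate $\Lambda_L$, so $\Lambda_L$ has the same fragments as $\Lambda$.

For any logic $\Lambda'$, the set $\{\phi\mid\gamma\to\tau\phi\in\Lambda'\}$ is a logic. It is closed under substitution because $\gamma$ is variable-free. It is closed under \texttt{RE} because $\gamma\to(\tau\phi\lra\tau\psi)$ yields $(\gamma\to\tau\phi)\lra(\gamma\to\tau\psi)$. So in the definition of $\Lambda_L$ it suffices to let $\phi$ range over axioms of $L$. Hence $\Lambda_L$ is finitely axiomatizable if $L$ is.

We claim that $\gamma\to\tau\phi\in\Lambda_L$ only if $\phi\in L$. Apply (b) to the relational canonical frame $\lr{S,R}$ of $L$. Call $X\subseteq S\cup Z$ \emph{admissible} if $X\cap S=|\psi|$ for some $\psi$. In that case $\{s\in S\mid X\in N(s)\}$ is $|\Box\psi|$ if $Z_0\subseteq X$, and is empty otherwise. So the admissible sets are closed under all the connectives, and the formulas true everywhere under all admissible valuations form a logic $\Lambda'\supseteq\Lambda$.

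If $V(p)\cap S=|\sigma p|$ for a substitution $\sigma$, then by induction the truth set of $\tau\phi$ meets $S$ in $|\sigma\phi|$. Here we use that $\gamma\to\tau\psi$ is always true on $Z$. Therefore $\gamma\to\tau\phi\in\Lambda'$ iff $\phi\in L$. This gives $\Lambda_L\subseteq\Lambda'$, and the claim follows.

Thus $L\mapsto\Lambda_L$ is injective, and $L$ reduces to $\Lambda_L$. It remains to recall that ${\bf S4}$ has $2^{\aleph_0}$ normal extensions~\cite{Fine}, and that by a result of Shehtman some finitely axiomatizable normal extension of ${\bf S4}$ is undecidable (see~\cite[Ch.~16]{CZ}).
\end{proof}

\section{Conclusion and Future work}\label{sec.conclusion}

Although $\bullet$ and $W$ jointly define $\Box$, their separate laws can leave a great deal of a modal logic open. Bounds $m$ and $n$ on the frames for the two fragments guarantee the decidability of a finitely axiomatizable logic exactly when $1/m+1/n\geq1$. This threshold is the same for classical and for monotone logics. For regular logics, any bound on the $\bullet$-fragment gives tabularity. But mere decidability of the two fragments is not enough even for normal logics, as the case of ${\bf K4}$ shows.

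Two questions remain. The frames of Sec.~\ref{sec.32} refute the consistency axiom $\Box p\to\Diamond p$, and we do not know the threshold for monotone logics that contain it. It would also be interesting to characterize the normal logics that, like ${\bf K}$, have no proper extension with the same two fragments.

\end{document}
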